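\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{booktabs}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\it Lemma}
\newtheorem{remark}{\it Remark}
\newtheorem{assumption}{\it Assumption}

\newcommand{\w}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\mE}{\mathbb{E}}

\begin{document}

\title{Convergence of Collaborative Reasoning in Semantic-aware Networks: A Short Proof without Model Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated averaging lets edge servers train a common semantic interpreter while their knowledge bases stay private. The main theorem of Xiao, Sun, Shi, and Niyato bounds the error of this procedure by $O(1/T)$ after $T$ iterations. Its proof, like the standard analyses of federated averaging, follows the average of the local models and must control how far each model drifts from that average. We give a short, self-contained proof that needs no drift estimate. It rests on one observation: the weighted local loss is at least the optimal loss at every aggregation, and a local step can lower it only slightly. Inserting this into the textbook analysis of stochastic gradient descent on one machine proves the theorem, with smoothness used once, at the end. The resulting bound is also stronger. The heterogeneity and graph-divergence terms disappear, and the coefficient $4+8(E-1)^2$, where $E$ is the aggregation period, becomes $4E-3$. An example shows that linear growth in $E$ is necessary.
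\end{abstract}

\begin{IEEEkeywords}
Semantic communication, collaborative reasoning, federated averaging, local SGD, convergence analysis.
\end{IEEEkeywords}

\section{Introduction}
\label{Section_Intro}

The convergence of stochastic gradient descent (SGD) on a strongly convex loss has a classical proof of a few lines. One expands the squared distance to the minimizer, applies strong convexity, and solves a scalar recursion \cite{Nemirovski2009}. In many networks, however, the data cannot be collected on one machine. Federated averaging (FedAvg) \cite{McMahan2017} therefore runs SGD separately on several servers and averages their models once every $E$ iterations.

Xiao et al. \cite{Xiao2023} use FedAvg to train a semantic interpreter across edge servers with different knowledge bases. The statement that they designate as their main theoretical result \cite[Theorem 3]{Xiao2023} is an explicit $O(1/T)$ bound for this training. Its proof is much longer than the classical one, for three reasons. First, it studies the averaged model, although the gradients are evaluated at the local models. The distance between the two, called the \emph{model drift}, must then be estimated. Second, it compares each local loss with its own minimum, which brings in a measure of heterogeneity. Finally, it compares local and aggregated gradients by means of a theorem on graph convolutional networks (GCNs) \cite{Yao2022}.

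In this paper, we show that all three steps can be omitted. When the classical calculation is carried out at each server and the results are added, a single scalar remains: the amount by which the weighted local loss lies \emph{below} the global optimum. We call it the \emph{loss deficit}. It is nonpositive whenever the servers hold the same model, and convexity alone limits its growth between aggregations.

Our contributions are the following.
\begin{itemize}
\item[(1)] \emph{Elementary proof:} We prove the theorem from two short lemmas and an induction. The tools are Jensen's inequality and the inequalities stated in the assumptions. No result from the literature is invoked.
\item[(2)] \emph{Stronger bound:} Under the same assumptions and learning rate, we remove two terms from the bound and reduce a third from quadratic to linear in $E$.
\item[(3)] \emph{Matching example:} We show that the linear dependence on $E$ cannot be improved in a bound of this form.
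\end{itemize}

Section \ref{Section_Related} discusses earlier proofs. Section \ref{Section_Model} describes the training process and the statement to be proved. Section \ref{Section_Main} presents our result and compares the proofs, Section \ref{Section_Example} gives the example, and Section \ref{Section_Conclusion} concludes. The complete proof is in Appendix \ref{Proof_Main}.

\section{Related Work}
\label{Section_Related}

\noindent{\bf Federated Averaging:}
Stich \cite{Stich2019} analyzed local SGD with identical data through four lemmas, which treat one step of the averaged model, the gradient variance, the drift, and a scalar recursion. Li et al. \cite{Li2020} extended this approach to heterogeneous data. The proof in \cite{Xiao2023} relies on their Lemmas 1 and 3 and on the induction in their Theorem 1. Khaled et al. \cite{Khaled2019} gave a particularly clean one-step estimate for exact gradients and dispensed with a bound on the gradients. Qu et al. \cite{Qu2023} obtained a linear speedup in the number of servers. Spiridonoff et al. \cite{Spiridonoff2020}, working with identical data, tracked the loss of the averaged model in place of its distance to the minimizer. Each of these proofs estimates the drift and uses smoothness at every iteration to control its effect.

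\noindent{\bf Distributed Subgradient Methods:}
The closest predecessors of our argument come from nonsmooth optimization. Ram, Nedi\'c, and Veeravalli \cite[Lemma 4.2]{Ram2010} sum the squared distances of the agents to a fixed point and handle averaging by convexity. Our Lemma \ref{Lemma_Distance} is a strongly convex form of their intermediate inequality (4.7), and the idea is theirs. They then pass to the averaged iterate and apply a separate disagreement estimate \cite[Lemma 4.1]{Ram2010}. Rahimi and Kalogerias \cite{Rahimi2025,Rahimi2026} also work with one-step inequalities for individual clients, and obtain an $O(1/\sqrt{T})$ rate for projected FedAvg with convex, possibly nonsmooth losses. Comparing a loss within a cycle with its value at the start of the cycle is an idea from the analysis of incremental methods by Nedi\'c and Bertsekas \cite{Nedic2001}, who multiply the distance traveled by a bound on the subgradients.

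Our Lemma \ref{Lemma_Deficit} makes this last comparison directly in expected loss values, so that it needs neither a distance estimate nor a Lipschitz constant. The final induction is standard \cite{Nemirovski2009,Li2020}. What we add is the observation that these elements alone prove, and strengthen, the theorem of \cite{Xiao2023}.

\section{Collaborative Training Model and Problem Formulation}
\label{Section_Model}

\subsection{Collaborative Training Model}

There are $K$ edge servers. Server $k$ has a differentiable loss $F_k:\mathbb{R}^d\to\mathbb{R}$ and a weight $\gamma_k\ge0$, with $\sum_k\gamma_k=1$. In \cite{Xiao2023}, $F_k$ is the imitation loss of a semantic interpreter and $\gamma_k$ is the server's share of the knowledge entities. The global loss is $F=\sum_k\gamma_kF_k$.

All servers start from a given model $\w_1^k=\w_1$. For an integer $E\ge1$, iteration $t=1,2,\ldots$ has two parts.
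\begin{itemize}
\item[(1)] {\bf Local Update:} Server $k$ computes
\begin{equation}
\bv_{t+1}^k=\w_t^k-\eta_t\g_t^k,
\end{equation}
where $\g_t^k$ is unbiased given the history $\mathcal{H}_t$ of all servers before this update:
\begin{equation}
\mE[\g_t^k\mid\mathcal{H}_t]=\nabla F_k(\w_t^k).
\label{eq_Unbiased}
\end{equation}
\item[(2)] {\bf Aggregation:} If $E$ divides $t+1$, every server receives $\w_{t+1}^k=\sum_j\gamma_j\bv_{t+1}^j$. Otherwise $\w_{t+1}^k=\bv_{t+1}^k$.
\end{itemize}
The coordinated model is $\bar\w_t=\sum_k\gamma_k\w_t^k$. The choice $\g_t^k=\nabla F_k(\w_t^k)$ gives the recursion analyzed in \cite[Appendix C]{Xiao2023}, and (\ref{eq_Unbiased}) also covers sampled gradients. We make the same three assumptions as \cite{Xiao2023}.

\begin{assumption}\label{A_Smooth}
For some $L>0$ and all $k,\x,\y$,
\[
F_k(\y)\le F_k(\x)+\langle\nabla F_k(\x),\y-\x\rangle+\tfrac{L}{2}\|\y-\x\|^2.
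\]
\end{assumption}

\begin{assumption}\label{A_Convex}
For some $\mu>0$ and all $k,\x,\y$,
\[
F_k(\y)\ge F_k(\x)+\langle\nabla F_k(\x),\y-\x\rangle+\tfrac{\mu}{2}\|\y-\x\|^2.
\]
\end{assumption}

\begin{assumption}\label{A_Gradient}
$\mE\|\g_t^k\|^2\le\sigma_L^2$ for all $k$ and $1\le t<T$.
\end{assumption}

Assumption \ref{A_Gradient} concerns only the gradients that are actually computed. It gives the models finite second moments up to time $T$. Since each $F_k$ lies between two quadratics, all expectations below are finite.

We write $\w^*$ for the minimizer of $F$, and set $F^*=F(\w^*)$, $F_k^*=\min F_k$, and $\kappa=L/\mu$.

\subsection{Problem Formulation}

Our goal is the following statement \cite[Theorem 3]{Xiao2023}. Under Assumptions \ref{A_Smooth}--\ref{A_Gradient}, with $\zeta=\max\{8\kappa,E\}$ and $\eta_t=\frac{2}{\mu(\zeta+t)}$,
\begin{equation}
\mE F(\bar\w_T)-F^*\le\frac{2\kappa}{\zeta+T-1}
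\left(\frac{\Omega}{\mu}+\frac{2L_p}{\mu N}\mathcal{D}\right),
\label{eq_Target}
\end{equation}
where
\begin{equation}
\Omega=\big(4+8(E-1)^2\big)\sigma_L^2+4L\rho
+\frac{\mu^2\zeta}{4}\|\w_1-\w^*\|^2 .
\end{equation}
Here $\rho=\sum_k\gamma_k(F_k(\w^*)-F_k^*)$ measures heterogeneity, $L_p$ is a Lipschitz constant, and $N$ is the number of knowledge entities. The graph divergence $\mathcal{D}$ is the squared norm of a matrix formed from the local and global adjacency and feature matrices. All we need about these quantities is that $\rho\ge0$ and $L_p\mathcal{D}/N\ge0$.

\begin{remark}
The statement printed in \cite{Xiao2023} has $F_k(\bar\w_T)$ on the left of (\ref{eq_Target}). Its proof ends with $F(\bar\w_T)$, where $F$ is the weighted loss as in \cite{Li2020}, and the subscript must be a misprint. To see this, take two servers with equal weights, exact gradients, $\w_1=0$, and
\[
F_1(w)=\tfrac12(w-1)^2+1,\qquad F_2(w)=\tfrac12(w+1)^2 .
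\]
The assumptions hold with $L=\mu=\sigma_L=1$, and $\bar\w_T=0$ by symmetry. Hence $F_1(\bar\w_T)-F^*=1/2$ for every $T$, whereas the right side of (\ref{eq_Target}) tends to zero.
\end{remark}

\section{Loss Deficit-based Convergence Analysis}
\label{Section_Main}

\subsection{Overview}

The proof uses two scalar sequences, the mean squared error of the local models and the loss deficit:
\begin{align}
\Phi_t&=\sum_k\gamma_k\,\mE\|\w_t^k-\w^*\|^2,\label{eq_Phi}\\
\Delta_t&=F^*-\sum_k\gamma_k\,\mE F_k(\w_t^k).\label{eq_Delta}
\end{align}
On a single machine, $\Delta_t\le0$ at all times, and the classical proof discards this term. With several servers it can be positive, because each server fits its own data. A server, however, has taken at most $E-1$ steps since it last held the common model, and step $s$ lowers its expected loss by at most $\eta_s\sigma_L^2$. The deficit is therefore $O(E\eta_t\sigma_L^2)$. Its only effect on the classical recursion is to replace $\sigma_L^2$ by $(4E-3)\sigma_L^2$.

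\subsection{Convergence Bound}

\begin{theorem}\label{Theorem_Main}
Let Assumptions \ref{A_Convex} and \ref{A_Gradient} hold for some $T\ge1$. Take any $\zeta\ge E$, let $\eta_t=\frac{2}{\mu(\zeta+t)}$, and put
\begin{equation}
\Omega_0=(4E-3)\sigma_L^2+\frac{\mu^2\zeta}{4}\|\w_1-\w^*\|^2 .
\end{equation}
Then
\begin{equation}
\Phi_T\le\frac{4\Omega_0}{\mu^2(\zeta+T-1)} .
\label{eq_MainDistance}
\end{equation}
If Assumption \ref{A_Smooth} also holds, then
\begin{equation}
\mE F(\bar\w_T)-F^*\le\frac{2\kappa}{\zeta+T-1}\cdot\frac{\Omega_0}{\mu}.
\label{eq_MainLoss}
\end{equation}
In particular, (\ref{eq_Target}) holds for $\zeta=\max\{8\kappa,E\}$.
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix \ref{Proof_Main}.
\end{IEEEproof}

Theorem \ref{Theorem_Main} shows that, once $\sigma_L$ is fixed, no additional term is needed for the differences between knowledge bases. It applies whether or not $T$ is an aggregation time, and (\ref{eq_MainDistance}) controls the models that the servers actually hold. Relations lost in splitting a knowledge base may still change the losses $F_k$, and hence the point $\w^*$ to which training converges.

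\subsection{Comparison with Existing Proofs}

The proof in \cite{Xiao2023} is not the shortest that existing techniques allow, so we compare with a streamlined version. The shortest drift-based route to (\ref{eq_Target}) that we know combines the inner-product estimate of \cite{Khaled2019} with the drift lemma of \cite{Stich2019,Li2020}. It expands $\|\bar\w_{t+1}-\w^*\|^2$ and splits each inner product $\langle\nabla F_k(\w_t^k),\bar\w_t-\w^*\rangle$ at $\w_t^k$. One part is bounded by strong convexity and the other by smoothness. Jensen's inequality then converts the local distances back to that of $\bar\w_t$, which leaves the term
\[
L\eta_t\sum_k\gamma_k\mE\|\w_t^k-\bar\w_t\|^2 .
\]
This variance is bounded by the second moment about the last common model. Each displacement is written as a sum of gradient vectors and estimated by the Cauchy--Schwarz inequality. The factor $L\eta_t$ is finally absorbed using $\zeta\ge8\kappa$.

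Our proof needs none of the steps that pass between $\bar\w_t$ and $\w_t^k$, because it measures each distance at the point where the gradient is evaluated. Table \ref{Table_Comparison} lists the differences. All three proofs use the ratio bound $\eta_s\le2\eta_t$ within a period and end with the same kind of induction.

\begin{table}[t]
\centering
\caption{Ingredients of Three Proofs of (\ref{eq_Target})}
\label{Table_Comparison}
\footnotesize
\begin{tabular}{lccc}
\toprule
 & \cite{Xiao2023} & Streamlined & Here\\
\midrule
GCN gradient estimate & yes & no & no\\
Comparison with local minima & yes & no & no\\
Recursion for the averaged model & yes & yes & no\\
Splitting of inner products & yes & yes & no\\
Smoothness at every iteration & yes & yes & no\\
Learning rate limited by $L$ & yes & yes & no\\
Second moment of the drift & yes & yes & no\\
Scalar bound on loss decrease & no & no & yes\\
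\bottomrule
\end{tabular}
\end{table}

Drift estimates remain useful for other purposes. For fixed $E$ and large $T$ they give sharper bounds, with a speedup in $K$ \cite{Qu2023}. Such a speedup is not part of (\ref{eq_Target}), and our argument does not provide it.

\section{Analytical Example}
\label{Section_Example}

We now show that $4E-3$ in Theorem \ref{Theorem_Main} cannot be replaced by any coefficient that is $o(E)$. Take two servers with equal weights, exact gradients, and
\[
F_1(w)=\tfrac12w^2+w,\qquad F_2(w)=w^2-w .
\]
Then $\mu=1$, $L=2$, and $F(w)=\frac34w^2$. Let $\w_1=\w^*=0$ and $T=\zeta=E\ge16$.

The two gradients start at $1$ and $-1$. Local update $t$ multiplies them by $1-\frac{2}{E+t}$ and $1-\frac{4}{E+t}$, respectively, so Assumption \ref{A_Gradient} holds with $\sigma_L=1$. For $j\in\{2,4\}$, as $E\to\infty$,
\[
P_j:=\prod_{t=1}^{E-1}\Big(1-\frac{j}{E+t}\Big)
=\prod_{i=0}^{j-1}\frac{E-i}{2E-1-i}\to2^{-j}.
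\]
The first aggregated model therefore satisfies
\[
\bar\w_E=\frac{P_2-1}{2}+\frac{1-P_4}{4}\to-\frac{9}{64},
\]
and $F(\bar\w_E)-F^*$ has a positive limit. With a coefficient $c(E)$ in place of $4E-3$, the right side of (\ref{eq_MainLoss}) equals $4c(E)/(2E-1)$. Thus $c(E)$ must grow at least linearly if the bound is to hold for all $T$.

\section{Conclusion}
\label{Section_Conclusion}

We have proved the convergence theorem for collaborative reasoning by adding one scalar estimate to the classical analysis of SGD. The estimate says that servers which recently shared a model cannot have a weighted loss much below the global optimum. It replaces the drift, heterogeneity, and graph estimates of the original proof, and it yields a smaller bound with a coefficient linear in the aggregation period.

\appendices
\section{Proof of Theorem \ref{Theorem_Main}}
\label{Proof_Main}

\subsection{Key Lemmas}

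Let $\Phi_t$ and $\Delta_t$ be as in (\ref{eq_Phi}) and (\ref{eq_Delta}). Both lemmas hold for $1\le t<T$ under Assumptions \ref{A_Convex} and \ref{A_Gradient}, with the learning rate of Theorem \ref{Theorem_Main}.

\begin{lemma}\label{Lemma_Deficit}
$\Delta_t\le2(E-1)\eta_t\sigma_L^2$.
\end{lemma}

\begin{lemma}\label{Lemma_Distance}
$\Phi_{t+1}\le(1-\mu\eta_t)\Phi_t+2\eta_t\Delta_t+\eta_t^2\sigma_L^2$.
\end{lemma}

\subsection{Proof of Lemma \ref{Lemma_Deficit}}
\begin{IEEEproof}
Let $\tau\le t$ be the latest time that equals $1$ or a multiple of $E$, so that $t-\tau\le E-1$. All servers hold the same model at time $\tau$, and hence $\Delta_\tau=F^*-\mE F(\bar\w_\tau)\le0$.

For $\tau\le s<t$ we have $\w_{s+1}^k=\w_s^k-\eta_s\g_s^k$. Convexity and (\ref{eq_Unbiased}) give
\begin{align*}
\mE\big[F_k(\w_s^k)-F_k(\w_{s+1}^k)\big]
&\le\eta_s\mE\langle\nabla F_k(\w_s^k),\g_s^k\rangle\\
&=\eta_s\mE\big\|\mE[\g_s^k\mid\mathcal{H}_s]\big\|^2\\
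&\le\eta_s\sigma_L^2,
\end{align*}
where the last step uses Jensen's inequality and Assumption \ref{A_Gradient}. Thus $\Delta_{s+1}\le\Delta_s+\eta_s\sigma_L^2$. There are at most $E-1$ such steps, and each has $\eta_s/\eta_t=1+\frac{t-s}{\zeta+s}\le2$ because $t-s<E\le\zeta$. Adding them proves the lemma.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{Lemma_Distance}}
\begin{IEEEproof}
We expand the square using (\ref{eq_Unbiased}) and Assumption \ref{A_Gradient}, and then apply Assumption \ref{A_Convex} with $\x=\w_t^k$ and $\y=\w^*$:
\begin{align*}
\mE\|\bv_{t+1}^k-\w^*\|^2
&\le\mE\|\w_t^k-\w^*\|^2+\eta_t^2\sigma_L^2\\
&\quad+2\eta_t\mE\langle\nabla F_k(\w_t^k),\w^*-\w_t^k\rangle\\
&\le(1-\mu\eta_t)\mE\|\w_t^k-\w^*\|^2+\eta_t^2\sigma_L^2\\
&\quad+2\eta_t\big(F_k(\w^*)-\mE F_k(\w_t^k)\big).
\end{align*}
Multiply by $\gamma_k$ and sum over $k$. The right side becomes the asserted bound. The left side equals $\Phi_{t+1}$ if there is no aggregation, and is at least $\Phi_{t+1}$ otherwise, by convexity of $\|\cdot\|^2$.
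\end{IEEEproof}

\subsection{Proof of Theorem \ref{Theorem_Main}}
\begin{IEEEproof}
The two lemmas give, for $1\le t<T$,
\begin{equation}
\Phi_{t+1}\le(1-\mu\eta_t)\Phi_t+(4E-3)\eta_t^2\sigma_L^2 .
\label{eq_Recursion}
\end{equation}
Put $C=4\Omega_0/\mu^2$. We show by induction that $\Phi_t\le C/(\zeta+t-1)$. This holds for $t=1$, since $C\ge\zeta\Phi_1$. For the inductive step, write $a=\zeta+t\ge2$. The last term of (\ref{eq_Recursion}) is at most $C/a^2$, so
\[
\Phi_{t+1}\le\frac{a-2}{a}\cdot\frac{C}{a-1}+\frac{C}{a(a-1)}=\frac{C}{a}.
\]
This proves (\ref{eq_MainDistance}).

Since $\nabla F(\w^*)=0$, Assumption \ref{A_Smooth} averaged over $k$ and the convexity of $\|\cdot\|^2$ give
\[
\mE F(\bar\w_T)-F^*\le\frac{L}{2}\mE\|\bar\w_T-\w^*\|^2\le\frac{L}{2}\Phi_T,
\]
and (\ref{eq_MainLoss}) follows. Finally, $4E-3\le4+8(E-1)^2$ and $\rho\ge0$, so $\Omega_0\le\Omega$. As $L_p\mathcal{D}/N\ge0$, (\ref{eq_MainLoss}) implies (\ref{eq_Target}).
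\end{IEEEproof}

\begin{thebibliography}{13}

\bibitem{Nemirovski2009}
A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro, ``Robust stochastic approximation approach to stochastic programming,'' \emph{SIAM J. Optim.}, vol.~19, no.~4, pp.~1574--1609, 2009.

\bibitem{McMahan2017}
B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017, pp.~1273--1282.

\bibitem{Xiao2023}
Y.~Xiao, Z.~Sun, G.~Shi, and D.~Niyato, ``Imitation learning-based implicit semantic-aware communication networks: Multi-layer representation and collaborative reasoning,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~41, no.~3, 2023, arXiv:2210.16118.

\bibitem{Yao2022}
Y.~Yao \emph{et al.}, ``FedGCN: Convergence and communication tradeoffs in federated training of graph convolutional networks,'' arXiv:2201.12433, 2022.

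\bibitem{Stich2019}
S.~U. Stich, ``Local SGD converges fast and communicates little,'' in \emph{Proc. ICLR}, 2019, arXiv:1805.09767.

\bibitem{Li2020}
X.~Li, K.~Huang, W.~Yang, S.~Wang, and Z.~Zhang, ``On the convergence of FedAvg on non-IID data,'' in \emph{Proc. ICLR}, 2020, arXiv:1907.02189.

\bibitem{Khaled2019}
A.~Khaled, K.~Mishchenko, and P.~Richt\'arik, ``First analysis of local GD on heterogeneous data,'' arXiv:1909.04715, 2019.

\bibitem{Qu2023}
Z.~Qu, K.~Lin, Z.~Li, J.~Zhou, and Z.~Zhou, ``A unified linear speedup analysis of federated averaging and Nesterov FedAvg,'' \emph{J. Artif. Intell. Res.}, vol.~78, pp.~1143--1200, 2023, arXiv:2007.05690.

\bibitem{Spiridonoff2020}
A.~Spiridonoff, A.~Olshevsky, and I.~Ch. Paschalidis, ``Local SGD with a communication overhead depending only on the number of workers,'' arXiv:2006.02582, 2020.

\bibitem{Ram2010}
S.~Sundhar Ram, A.~Nedi\'c, and V.~V. Veeravalli, ``Distributed stochastic subgradient projection algorithms for convex optimization,'' \emph{J. Optim. Theory Appl.}, vol.~147, pp.~516--545, 2010. Numbering follows arXiv:0811.2595.

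\bibitem{Rahimi2025}
H.~Rahimi and D.~Kalogerias, ``Convergence of agnostic federated averaging,'' arXiv:2507.10325, 2025.

\bibitem{Rahimi2026}
H.~Rahimi and D.~Kalogerias, ``FedeRage: Provably convergent agnostic federated learning under general client drift,'' arXiv:2609.21057, 2026.

\bibitem{Nedic2001}
A.~Nedi\'c and D.~P. Bertsekas, ``Incremental subgradient methods for nondifferentiable optimization,'' \emph{SIAM J. Optim.}, vol.~12, no.~1, pp.~109--138, 2001.

\end{thebibliography}

\end{document}
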